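# Balancing acyclic networks over arbitrary monoids

Claude

*Autonomous unpublished manuscript*

## Abstract

In the buffer assignment problem the arcs of a rooted acyclic network are to be lengthened, at minimum total cost, until paths with the same endpoints have the same length. Boros, Hammer, Hartmann and Shamir solved several integer versions of this problem by network flow methods, and proposed extending the study to other algebraic structures. We determine how far polynomial solvability extends. Let lengths and buffers belong to any fixed monoid, with a fixed integer buffer cost that is zero at the identity and positive elsewhere. If the monoid is a direct sum of copies of $\mathbb N$ and $\mathbb Z$ and the cost is separable and convex, then the problem is polynomial, given an oracle for the cost. In every other case it is NP-hard to approximate within some factor greater than one. We also obtain a tight threshold. For every finitely generated submonoid of $\mathbb N^k$ that is not isomorphic to any $\mathbb N^r$, with buffers priced by a finite library, the problem on $m$ arcs is approximable within $O(m)$ and NP-hard to approximate within $m^{1-\varepsilon}$ for each $\varepsilon>0$.

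## 1. Introduction

An acyclic network with nonnegative integer arc lengths is *balanced* when the length of a path depends only on its endpoints. The buffer assignment problem asks for the cheapest way to balance a network by increasing arc lengths. It comes from the design of pipelined hardware, where lengths are delays and the increments, or *buffers*, make the operands of a computation arrive together.

The question makes sense whenever lengths can be composed along a path, that is, in any monoid. If delay elements are available only in sizes two and three, the monoid is $\{0,2,3,4,\dots\}$. If one element delays several signals at once, it is a monoid of vectors. If the length of a path is that of its longest arc, it is $(\mathbb N,\max)$. If the order of the operations along a path matters, it is noncommutative.

For the monoid $\mathbb N=\{0,1,2,\dots\}$ with linear cost, Boros, Hammer and Shamir [6] gave a strongly polynomial algorithm on rooted networks. Boros, Hammer, Hartmann and Shamir [5] added weights and upper bounds, and proved that minimizing the number of buffered arcs is NP-hard. They closed by proposing the study of balancing over other algebraic structures, in the spirit of [15]. Two further cases follow from known results. Convex costs on $\mathbb N$ are covered by the algorithm of Ahuja, Hochbaum and Orlin [1]. Over words in two letters, balancing contains the NP-hard shortest common supersequence problem [13].

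The closest general classifications are those of finite-valued constraint satisfaction problems by Thapper and Živný [14], and of minimum 0-extension problems by Karzanov [11] and Hirai [9], partly extended to directed metrics in [10]. These concern finite domains. The results on distance constraints in [4] concern feasibility over $\mathbb Z$. A monoid, however, may be infinite and noncommutative, and without cancellation its balancing problem need not be expressible by vertex potentials.

In this paper we allow any monoid and any integer cost that is zero at the identity and positive elsewhere. Networks are rooted, and the objective is the sum of the buffer costs. The results are the following.

- Separable convex costs on direct sums of copies of $\mathbb N$ and $\mathbb Z$ are polynomially solvable, given a cost oracle. Every other case is NP-hard to approximate within some factor $1+\varepsilon$.
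- If $gz=g$ or $zg=g$ for some $g$ and some nonidentity $z$, as in $(\mathbb N,\max)$, then approximation within any constant factor is NP-hard.
- Suppose that the monoid is cancellative, has no nontrivial invertible element, and is generated by its irreducible elements. Unless it is a direct sum of copies of $\mathbb N$, approximation within $m^{1-\varepsilon}$ is NP-hard.
- For submonoids of $\mathbb N^k$ generated and priced by a finite library, the ratio $O(m)$ is achievable. Thus the exponent above is tight, already for delays of sizes two and three.

Some of our tools come from valued constraint satisfaction. These are the use of optimal solutions of a gadget as a constraint, and the hardness of a relation $\{(a,b),(b,a)\}$ [7, 14]. The idea of passing a binary choice from pair to pair until it returns reversed appears in [11, 12]. What is new is that the required gadgets exist in rooted networks over every monoid and cost outside the tractable class.

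Section 2 gives the definitions and the polynomial case, and Section 3 develops the gadgets. Sections 4 and 5 treat monoids with and without absorption. Section 6 proves the dichotomy, Section 7 the approximation thresholds, and Section 8 lists open questions.

## 2. Separable convex costs

Let $M$ be a monoid with identity $1$. For commutative monoids we often use $+$ and $0$ instead. A *cost function* is a map $c:M\to\mathbb N$ that vanishes exactly at the identity.

A *network* is an acyclic digraph with $n$ vertices, $m$ arcs, and lengths $w_e\in M$. Parallel arcs are allowed. As in [5], it is *rooted* if it has an *input root*, from which all vertices are reachable, or an *output root*, which is reachable from all vertices. The length of a path is the product of its arc lengths, in order. An *assignment* is a choice of buffers $x_e\in M$ such that the network is balanced for the lengths $w_ex_e$.

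The problem $\mathrm{BAL}(M,c)$ is to find, in a rooted network, an assignment minimizing $\sum_e c(x_e)$. The minimum is denoted by $\mathrm{opt}$, and is $\infty$ if there is no assignment. The problem is *NP-hard to approximate within* $\alpha$ if it is NP-hard, given a network and a number $B$, to distinguish $\mathrm{opt}\le B$ from $\mathrm{opt}>\alpha B$.

Each of our reductions takes its lengths from a fixed finite subset of $M$. The lower bounds therefore need no assumption on how $M$ or $c$ is represented. If $c(xy)\le c(x)+c(y)$ for all $x,y$, they also hold without parallel arcs, since an arc of length $w$ can then be subdivided into arcs of lengths $w$ and $1$ without changing the optimum.

Call $(M,c)$ *standard* if, up to isomorphism,
$$M=\bigoplus_{k\in I}F_k,\quad F_k\in\{\mathbb N,\mathbb Z\},\qquad c(x)=\sum_{k\in I}c_k(x_k),$$
where each $c_k$ is convex and $c_k(0)=0$.

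**Proposition 2.1.** *If $(M,c)$ is standard, lengths are given as integer vectors in binary, and $c$ is given by an oracle, then $\mathrm{BAL}(M,c)$ is solvable in polynomial time.*

**Proof.** The coordinates are independent, and those in which all lengths vanish need no buffers. Fix a coordinate $k$. Since the network is rooted, its assignments in this coordinate are exactly the vectors $x_e=d_j-d_i-w_e\in F_k$, where $e=(i,j)$ and $d$ is integral (cf. [5, Proposition 2.1]). Let $W=\max|w_e|$. If the vertices are numbered topologically, $d_i=iW$ is feasible.

Suppose that two consecutive values of an optimal $d$ differ by more than $W$, and lower all values above this gap by one. Each affected buffer moves one unit towards zero, so feasibility and optimality are preserved. Hence we may require $0\le d_i\le nW$.

It remains to minimize a sum of convex functions of differences $d_j-d_i$ over the integer points of a box, subject to bounds on these differences. By [1], this takes a number of operations and function evaluations polynomial in $n$, $m$ and the logarithm of the size of the box. □

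## 3. Weighted networks and gadgets

Our constructions use weights $q_e\in\mathbb N\cup\{\infty\}$. An assignment then costs $\sum q_ec(x_e)$, where $\infty\cdot0=0$. An arc is *rigid* if its weight is $\infty$, *free* if its weight is zero, and *empty* if its length is the identity.

Weights are removed as follows. For positive integers $L,K$, form the unweighted network $G[L,K]$ by taking $K$ copies of each rigid arc of $G$, one copy of each free arc, and $Lq_e$ copies of every other arc $e$.

**Lemma 3.1.** *An assignment $x$ of finite cost $B$ in $G$ gives an assignment of cost $LB+\sum_{e\text{ free}}c(x_e)$ in $G[L,K]$. Moreover,*
$$\mathrm{opt}(G[L,K])\ge\min\{K,\;L\cdot\mathrm{opt}(G)\}.$$

**Proof.** For the first claim, put $x_e$ on all copies of $e$. For the second, take an assignment of cost less than $K$ and retain a cheapest copy of each arc. This gives an assignment of $G$ with no buffer on a rigid arc, and its cost is at most $1/L$ times the original cost. □

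A *gadget* is a weighted network with an input root and with designated terminals $t_1,\dots,t_k$. Under an assignment, all paths from the root to $v$ have a common length $d(v)$. A gadget with finite optimum *defines* the relation consisting of the tuples $(d(t_1),\dots,d(t_k))$ of its optimal assignments. A relation is *strictly definable* if it is defined by a gadget whose arcs are all free or rigid. For example, one rigid arc strictly defines $\{h\}$, for any $h\in M$.

To combine gadgets, take variables $y_0,\dots,y_p$ over $M$, with $y_0$ fixed at $1$. A *term* consists of a gadget and distinct indices $i_0,\dots,i_k$. Its value at $y$ is the least cost of an assignment of the gadget satisfying
$$y_{i_j}=y_{i_0}\,d(t_j),\qquad j=1,\dots,k,\tag{3.1}$$
and is $\infty$ if there is none.

**Lemma 3.2.** *From a list of terms one can construct a gadget of linear size, with terminals $Y_1,\dots,Y_p$, such that for every $y$ the least cost of an assignment with $d(Y_i)=y_i$ for all $i$ is the sum of the values of the terms at $y$. All added arcs are empty, and are free or rigid.*

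**Proof.** Take a new root $\rho$ and new vertices $Y_0,\dots,Y_p$. Add a rigid arc $(\rho,Y_0)$ and free arcs $(\rho,Y_i)$ for $i\ge1$. For each term take a separate copy of its gadget, with root $r$. Add a free arc $(\rho,r)$ and rigid arcs $(r,Y_{i_0})$ and $(t_j,Y_{i_j})$.

The vertices $Y_i$ are sinks, and each copy sends at most one arc to each of them. Hence the paths that do not start at $\rho$ are balanced exactly when every copy is balanced. Given this, and with no buffers on rigid arcs, the paths from $\rho$ to $Y_i$ all have length $y_i$ exactly when $(\rho,Y_i)$ carries the buffer $y_i$, each $(\rho,r)$ carries $y_{i_0}$, and (3.1) holds. □

No cancellation was used in this proof. A single empty arc of weight one gives the term
$$\delta(y,y')=\min\{c(x):yx=y'\}.$$
For a relation $R$, write $yR=\{(ya_1,\dots,ya_k):a\in R\}$. A *program* consists of finitely many *conditions* $(y_{i_1},\dots,y_{i_k})\in y_{i_0}R$, each with $R$ definable, and an objective to be minimized, which is a nonnegative rational combination of terms $\delta$.

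Auxiliary variables allow constants, repeated variables, and expressions $yh$ with $h$ fixed. They also allow abbreviations such as $y'\in y\{1,s\}\{1,t\}$, which stands for $u\in y\{1,s\}$, $y'\in u\{1,t\}$.

**Lemma 3.3.** *If a program has a finite minimum, every projection of its set of minimizers is definable. If the objective is absent and all relations used are strictly definable, so is the projection.*

**Proof.** Clear denominators, and let $\omega$ be the minimum. The term belonging to a condition equals the optimum of its gadget when the condition holds, and exceeds it by at least one otherwise. Multiply the weights in these gadgets by $\omega+1$, add the terms of the objective, and apply Lemma 3.2. The minimizers of the resulting sum are those of the program. Keep the desired vertices $Y_i$ as terminals. □

An element $s\ne1$ is *irreducible* if it has no factorization $s=xy$ with $x,y\ne1$. It is an *atom* if every such factorization satisfies $c(x)+c(y)>c(s)$.

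**Lemma 3.4.** *The atoms generate $M$. The set $\{1,s\}$ is definable if $s$ is an atom, and strictly definable if $s$ is irreducible.*

**Proof.** A nonidentity element that is not an atom is a product of two cheaper elements, so the first claim follows by induction. Take empty arcs $(r,t)$ and $(t,u)$ of weight one, a rigid arc $(r,u)$ of length $s$, and the terminal $t$. Assignments of finite cost correspond to factorizations $s=xy$, with $d(t)=x$. If $s$ is an atom, the optimal ones are $1\cdot s$ and $s\cdot1$. If $s$ is irreducible there are no others, and the two empty arcs can be made free. □

## 4. Monoids with absorption

Say that $M$ has *absorption* if $gz=g$ or $zg=g$ for some $g\in M$ and $z\ne1$. Cancellative monoids have no absorption. When $gz=g$, an initial arc of length $g$ hides all later buffers $z$ from the root, and this leaves room to encode a covering problem.

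We use the following result of [3], in the form used in [2]. For every constant $\gamma>1$ it is NP-hard, given a set system and a positive integer $k$, to distinguish the case in which $k$ of the sets partition the ground set from the case in which every cover uses at least $\gamma k$ sets.

**Theorem 4.1.** *If $M$ has absorption then, for every cost function $c$, $\mathrm{BAL}(M,c)$ is NP-hard to approximate within any constant factor.*

**Proof.** Suppose that $gz=g$ with $z\ne1$. We may assume that all sets are nonempty and that every element lies in some set. Construct $G$ as follows.

- For each set $S$, take an empty arc $(a_S,b_S)$ of weight one.
- For each element $u$, lying in the sets $S_1,\dots,S_l$, take a path $v_{u0},\dots,v_{ul}$ of free empty arcs. Add a rigid arc $(v_{u0},v_{ul})$ of length $z$.
- For each such $u$ and each $j=1,\dots,l$, take new vertices $\alpha_{uj},\beta_{uj}$ and rigid empty arcs
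$$(\alpha_{uj},a_{S_j}),\quad(\alpha_{uj},v_{u,j-1}),\quad(b_{S_j},\beta_{uj}),\quad(v_{uj},\beta_{uj}).$$
- Join a root $\rho$ to every $\alpha_{uj}$ by a rigid arc of length $g$.

Consider an assignment of finite cost, and let $x_S$ be the buffer on $(a_S,b_S)$. The paths from $\alpha_{uj}$ to $\beta_{uj}$ force the $j$th free arc of $u$ to carry $x_{S_j}$. Thus $x_{S_1}\cdots x_{S_l}=z\ne1$. The sets with $x_S\ne1$ therefore form a cover, whose size is at most the cost.

Conversely, suppose that $k$ sets partition the ground set. Put $x_S=z$ for these sets and $x_S=1$ for the others, and copy these buffers to the corresponding free arcs. We check balance according to the starting vertex.

Every nontrivial path from $\rho$ has length $gz^i=g$ for some $i\ge0$. From $a_S$ or $b_S$ there is at most one path to any vertex. Paths from $v_{ui}$ are balanced, since exactly one free arc of $u$ carries $z$. Finally, the only vertex reachable from both successors of $\alpha_{uj}$ is $\beta_{uj}$, and all paths from $\alpha_{uj}$ to it have length $x_{S_j}$. We thus have an assignment of cost $k\,c(z)$.

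Let $L$ be the number of arcs of $G$, and let $\gamma$ be an integer. By Lemma 3.1, the optimum of $G[L,\gamma kL]$ is at most $2kL\,c(z)$ in the first case of the covering problem and at least $\gamma kL$ in the second. Since $\gamma$ is arbitrary, the claim follows.

If instead $zg=g$, reverse all arcs. Every arc is rigid or empty, so the same argument applies with products read in the opposite order. □

## 5. Monoids without absorption

Throughout this section $M$ has no absorption. Our aim is to define, for some $s\ne1$, the *exchange relation*
$$X_s=\{(1,s),(s,1)\}.$$

Fix a generating set $A\subseteq M\setminus\{1\}$. Call a relation *derivable* if it can be obtained from singletons and the sets $\{1,s\}$, $s\in A$, by repeatedly forming a feasible system of conditions and projecting its solution set. By Lemma 3.3, if all these sets $\{1,s\}$ are definable, then so is every derivable relation. The same holds for strict definability.

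**Lemma 5.1.** *If $s,t\in A$ and $st\ne ts$, then $X_s$ is derivable.*

**Proof.** If $st=1$, then $(ts)t=t$, whence $ts=1=st$. So $st\ne1$, and likewise $ts\neq1$. As there is no absorption, the elements $1,s,t,st,ts$ are distinct.

We first derive $R=\{(1,t),(s,1)\}$. Let $y\in\{1,s\}$ and $y'\in\{1,t\}$. If $st\ne t^2$, impose
$$u\in yt\{1,s\},\qquad u\in y's\{1,t\},\qquad yt\in y'\{1,s\}\{1,t\}.$$
The pairs $(y,y')=(1,t)$ and $(s,1)$ are feasible, with $u=ts$ and $u=st$ respectively. The pair $(1,1)$ is infeasible because $\{t,ts\}\cap\{s,st\}=\emptyset$. The pair $(s,t)$ is infeasible because $st\notin\{t,ts,t^2,tst\}$; here $t(st)=st$ would be absorption.

If $st=t^2$, impose instead
$$u\in y\{1,t\},\qquad u\in y'\{1,s\},\qquad ut=st.$$
The first two conditions give $u\in\{1,s,t\}$, and the third excludes exactly $u=1$. The value $u=t$ corresponds to $(y,y')=(1,t)$, and $u=s$ to $(s,1)$. So $R$ is derivable in both cases.

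Next let $y,y'\in\{1,s\}$, and impose
$$(ys,v)\in sR=\{(s,st),(s^2,s)\},\qquad v\in y'\{1,t\}\{1,s\}.$$
Note that $s^2\ne s$. If $y=s$, then $v=s$ and both values of $y'$ are feasible. If $y=1$, then $v=st$ and only $y'=s$ is feasible. This derives
$$O_s=\{(1,s),(s,1),(s,s)\}.$$
By symmetry $O_t$ is derivable. The conditions $(y,y')\in O_s$, $(y,u)\in R$, $(y',u')\in R$ and $(u,u')\in O_t$ now remove exactly the pair $(s,s)$ from $O_s$. □

In the commutative case, a shortest nontrivial relation among the generators gives an exchange.

**Lemma 5.2.** *Let $M$ be commutative. Either $X_s$ is derivable for some $s\in A$, or $M$ is a direct sum of copies of $\mathbb N$ and $\mathbb Z$ whose unit vectors belong to $A$.*

**Proof.** For $a\ne b$ and $a'\ne b'$, write $(a,b)\sim(a',b')$ if $\{(a,a'),(b,b')\}$ is derivable. This relation is symmetric and transitive, and is preserved when both pairs are reversed. Denote reversal by a bar. We seek $s\in A$ with $(0,s)\sim(s,0)$. The conditions $y\in\{0,s\}$, $y'=y+h$ show that
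$$(0,s)\sim(h,h+s)\qquad(s\in A,\ h\in M).\tag{5.1}$$
If $2s=0$ for some $s\in A$, take $h=s$ and we are done. Assume otherwise.

Obtain $B$ from $A$ by deleting one member of each pair of mutually inverse elements. For $s\in B$, let $F_s=\mathbb Z$ if $s$ has an inverse in $A$, and $F_s=\mathbb N$ otherwise. The homomorphism
$$\varphi:\bigoplus_{s\in B}F_s\to M,\qquad\varphi(e_s)=s,$$
is onto. If it is injective, the second alternative holds. Otherwise choose $u\ne v$ with $\varphi(u)=\varphi(v)$ and with $l=\|u-v\|_1$ minimum. There is no absorption, so $l\ge2$.

Let $a$ be the coordinatewise minimum of $u$ and $v$. The vectors $P=u-a$ and $Q=v-a$ are nonnegative and have disjoint supports. Write $P+Q=e_{s_1}+\dots+e_{s_l}$, in any order. Put $\pi_i=1$ if $s_i$ is in the support of $P$, and $\pi_i=0$ otherwise. Define the pairs
$$\beta_i=(\pi_is_i,\ (1-\pi_i)s_i).$$

For $\xi\in\{0,1\}^l$, the distance from $a+\sum\xi_ie_{s_i}$ to $u$ is the number of indices with $\xi_i\ne\pi_i$. By the minimality of $l$, this vector has image $\varphi(u)$ exactly when $\xi$ is $\pi$ or its complement. Consequently the system
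$$z_0=0,\qquad z_i\in z_{i-1}+\{0,s_i\}\quad(1\le i\le l),\qquad z_l+\varphi(a)=\varphi(u)\tag{5.2}$$
has exactly two solutions. List them with $\xi=\pi$ first.

In these solutions $z_1$ takes the pair of values $\beta_1$. The expression $z_{l-1}+\varphi(a)$ takes a pair $(b,b')$ with
$$b+\pi_ls_l=b'+(1-\pi_l)s_l.$$
This pair is a translate of $\bar\beta_l$, so (5.1) gives $\beta_1\sim\bar\beta_l$. Since the order was arbitrary,
$$\beta_i\sim\bar\beta_j\qquad\text{for all }i\ne j.$$

If $l\ge3$, we get $\beta_1\sim\bar\beta_2\sim\beta_3\sim\bar\beta_1$, as required.

If $l=2$, the variable $z_2$ takes the values $(\varphi(P),\varphi(Q))$. These are distinct: either they are different members of $B$, or they are $0$ and $s_1+s_2$, and no sum of two members of $B$ is zero. Using (5.2) in both orders, we get $\beta_1\sim(\varphi(P),\varphi(Q))\sim\beta_2\sim\bar\beta_1$. □

It remains to examine the cost function.

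**Lemma 5.3.** *Let $M$ be a direct sum of copies of $\mathbb N$ and $\mathbb Z$, and suppose that $\{0,e_i\}$ is definable for every unit vector $e_i$. Either $(M,c)$ is standard, or some $X_{e_i}$ is definable.*

**Proof.** Consider a program with variables $y=\xi e_i$ and $y'=\xi'e_j$, where $\xi,\xi'\in\{0,1\}$. Suppose that its minimum $f(\xi,\xi')$ for fixed $\xi,\xi'$ is always finite, and put
$$\sigma=f(0,0)+f(1,1)-f(0,1)-f(1,0).$$
We have $\delta(0,y)=\xi c(e_i)$ and $\delta(y,e_i)=(1-\xi)c(e_i)$, and similarly for $y'$. Up to an additive constant, we can therefore add any rational linear function of $\xi,\xi'$ to the objective. This leaves $\sigma$ unchanged, and lets us arrange $f(0,0)=f(1,1)$ and $f(0,1)=f(1,0)$. By Lemma 3.3, the relation $\{(0,0),(e_i,e_j)\}$ is definable if $\sigma<0$, and $\{(0,e_j),(e_i,0)\}$ is definable if $\sigma>0$.

For $z\in M$ let
$$\Delta_{ij}(z)=c(z+e_i+e_j)-c(z+e_i)-c(z+e_j)+c(z).$$
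The objective $\delta(y,\,y'+z+e_i)=c(z+(1-\xi)e_i+\xi'e_j)$ has $\sigma=-\Delta_{ij}(z)$. Hence $X_{e_i}$ is definable if $\Delta_{ii}(z)<0$.

For $i\ne j$, the conditions $u\in y+\{0,e_j\}$ and $u\in y'+\{0,e_i\}$ say that $u=y+y'$. The objective $\delta(0,u+z)$ then has $\sigma=\Delta_{ij}(z)$. If $\Delta_{ij}(z)\ne0$, both signs of $\sigma$ occur, so both relations above are definable. Joining them on their second coordinate gives $X_{e_i}$.

In the remaining case, $\Delta_{ij}$ vanishes identically for all $i\ne j$, and $\Delta_{ii}\ge0$. Then $c(z+e_i)-c(z)$ depends only on $z_i$ and is nondecreasing in it. Thus $c(z)=\sum_ic(z_ie_i)$, with convex summands. □

## 6. The dichotomy

We reduce from set splitting, using the following gap theorem [8]. There is a constant $\eta\in(0,1)$ for which it is NP-hard, given $p$ three-element sets, to distinguish these two cases:

- (YES) some two-coloring of the elements leaves no set monochromatic;
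- (NO) every two-coloring leaves at least $\eta p$ sets monochromatic.

Let $N_s=\{1,s\}^3\setminus\{(1,1,1),(s,s,s)\}$.

**Lemma 6.1.** *Let $s\neq1$. If $X_s$ is definable, so is $N_s$. If $X_s$ is strictly definable and the powers of $s$ are distinct, then $N_s$ is strictly definable.*

**Proof.** The function $D(y,y')=\min_u(\delta(u,y)+\delta(u,y'))$ can be used in an objective. It is finite and symmetric, and vanishes exactly when $y=y'$. Impose $(y_i,y_i')\in X_s$ for $i=1,2,3$, and minimize
$$D(y_1,y_2')+D(y_2,y_3')+D(y_3,y_1').$$
This is $D(1,s)$ times the number of equal pairs among $y_1,y_2,y_3$, so its minimizers give $N_s$.

For the second claim, note that $\{1,s\}$ is a projection of $X_s$. Put $T=\{1,s\}\{1,s\}=\{1,s,s^2\}$. The conditions $a\in\{1,s\}$, $(b,b')\in aX_s$ allow exactly
$$(b,b')=(1,s),\ (s,1),\ (s,s^2),\ (s^2,s).$$
For $y_1,y_2,y_3\in\{1,s\}$, add
$$b\in y_1T,\qquad b'\in y_2T,\qquad y_3s\in bT,\qquad y_3s\in b'T.$$
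For the four values of $(b,b')$, these conditions reduce respectively to $y_1=1$, $y_2=1$, $y_3=s$ and $y_3=s$. So the clause "$y_1=1$ or $y_2=1$ or $y_3=s$" is strictly definable. Negating variables by $X_s$ gives every clause on three variables, and $N_s$ is the conjunction of two such clauses. □

Together with Proposition 2.1, the next theorem classifies all pairs $(M,c)$.

**Theorem 6.2.** *Let $M$ be any monoid and $c$ any cost function. If $(M,c)$ is not standard, there is $\varepsilon>0$ such that $\mathrm{BAL}(M,c)$ is NP-hard to approximate within $1+\varepsilon$.*

**Proof.** By Theorem 4.1 we may assume that $M$ has no absorption. Let $A$ be the set of atoms, as in Lemma 3.4. If two atoms do not commute, apply Lemma 5.1. Otherwise $M$ is commutative, and Lemmas 5.2 and 5.3 apply. In either case some $X_s$ is definable. By Lemma 6.1, a fixed gadget defines $N_s$; let $\mu$ be its optimum.

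Given $p$ triples, take a variable for each element that occurs in them. For each triple take a term consisting of this gadget, the index $i_0=0$, and the indices of the three elements. Lemma 3.2 produces a network $G$ with $O(p)$ arcs.

In the YES case, represent the colors by $1$ and $s$, and use a fixed optimal assignment of the gadget for each of the six tuples of $N_s$. The resulting assignment of $G$ costs $\mu p$. Its buffers come from a fixed finite set, so
$$\sum_{e\text{ free}}c(x_e)\le Cp\tag{6.1}$$
for a constant $C\ge1$.

In the NO case, take any values of the variables, and color an element according to whether its variable equals $s$. At least $\eta p$ triples lie outside $N_s$, and each of them contributes at least $\mu+1$. Thus $\mathrm{opt}(G)\ge(\mu+\eta)p$.

Choose an integer $L\ge2C/\eta$ and let $K=L(\mu+1)p$. By Lemma 3.1, the optimum of $G[L,K]$ is at most $L(\mu+\eta/2)p$ in the YES case and at least $L(\mu+\eta)p$ in the NO case. □

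## 7. Approximation thresholds

Call $M$ *reduced* if the identity is its only invertible element. This is natural for delays, which cannot be undone. When such a monoid has no absorption and is generated by irreducible elements, the gadgets above can be made strict, and the gap becomes much larger.

**Theorem 7.1.** *Let $M$ be reduced and generated by its irreducible elements, and suppose that $M$ is not a direct sum of copies of $\mathbb N$. For every cost function $c$, $\mathrm{BAL}(M,c)$ is NP-hard to approximate within any constant factor. If $M$ has no absorption, in particular if it is cancellative, the problem is NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$.*

**Proof.** By Theorem 4.1 it suffices to treat monoids without absorption. Let $A$ be the set of irreducible elements. A reduced monoid has no summand $\mathbb Z$, so Lemmas 3.4, 5.1 and 5.2 show that some $X_s$ is strictly definable. If $s^i=s^j$ with $i<j$, then $s^{j-i}=1$ and $s$ is invertible, which is impossible. By Lemma 6.1, $N_s$ is strictly definable.

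Construct $G$ as in Theorem 6.2, using a strict gadget. In the YES case $G$ has an assignment of cost zero satisfying (6.1). In the NO case its optimum is positive, and hence infinite, because every arc is free or rigid.

The network $G[1,p^k]$ has $m=O(p^{k+1})$ arcs. Its optimum is at most $Cp$ in the YES case and at least $p^k$ in the NO case. Fix $k$ with $(k+1)(1-\varepsilon)<k-1$. Then the ratio $p^{k-1}/C$ exceeds $m^{1-\varepsilon}$ for all large $p$. □

When the cost is additive, as it is in the original problem, only the two extremes occur.

**Corollary 7.2.** *Suppose that $c(xy)=c(x)+c(y)$ for all $x,y\in M$. If $M$ is a direct sum of copies of $\mathbb N$ and lengths are given as vectors, then $\mathrm{BAL}(M,c)$ is strongly polynomial. For every other $M$ it is NP-hard to approximate within $m^{1-\varepsilon}$, for each $\varepsilon>0$.*

**Proof.** In the first case, apply the algorithm of [6] to each coordinate. For the second, additivity implies that $M$ is reduced, has no absorption, and is generated by irreducible elements. □

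A *library* is a finite generating set of $M$ with positive integer prices. The associated *library cost* $c(x)$ is the least total price of a product of library elements equal to $x$.

**Corollary 7.3.** *Let $M$ be commutative and reduced, with a library cost $c$.*

(i) *If $M=\mathbb N^r$ and $c$ is additive, $\mathrm{BAL}(M,c)$ is strongly polynomial.*

(ii) *If $M=\mathbb N^r$ and $c$ is not additive, it is approximable within a constant factor, but NP-hard to approximate within some factor $1+\varepsilon$.*

(iii) *If $M$ is not isomorphic to any $\mathbb N^r$, it is NP-hard to approximate within any constant factor. If $M$ is also cancellative, it is NP-hard to approximate within $m^{1-\varepsilon}$ for each $\varepsilon>0$.*

**Proof.** Part (i) is contained in Corollary 7.2. A library cost is subadditive, and a subadditive separable convex cost on $\mathbb N^r$ is additive. Theorem 6.2 therefore gives the hardness in (ii). Since $c(x)$ lies between two positive constant multiples of $\|x\|_1$, minimizing the latter gives a constant ratio.

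For (iii), by Theorems 4.1 and 7.1 it suffices to show that, when there is no absorption, every member $s$ of a minimal generating set is irreducible. Suppose that $s=x+y$ with $x,y\ne0$, and express $x$ and $y$ in the generators. By minimality $s$ occurs in one of them, say $x=s+x'$. Then $s=s+(x'+y)$, so $x'+y=0$ and $y$ is invertible, a contradiction. □

The exponent in these results cannot be raised. To see this, we first allow negative buffers, and then remove them by adding delays along directed cuts, whose connection with balancing is described in [5, Section 6].

**Theorem 7.4.** *Let $M$ be a submonoid of $\mathbb N^k$ with a library cost $c$, and let lengths be given as vectors in binary. Then $\mathrm{BAL}(M,c)$ is approximable within $O(m)$ in polynomial time. Unless $M$ is isomorphic to some $\mathbb N^r$, it is NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$.*

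**Proof.** The lower bound is Corollary 7.3(iii). For the upper bound, fix a basis of the lattice $\Lambda$ generated by $M$, and let $\|\cdot\|$ be the $\ell_1$ norm in this basis. Since the library is finite, there is a constant $C_1$ with $\|x\|\le C_1c(x)$ on $M$. Each basis vector is a difference of two elements of $M$. Hence every $x\in\Lambda$ can be written, in polynomial time, as $a-b$ with $a,b\in M$ and $c(a)+c(b)\le C_2\|x\|$, for a constant $C_2$.

By Proposition 2.1 we can find an optimal assignment $x$ over $(\Lambda,\|\cdot\|)$. It satisfies $\sum\|x_e\|\le C_1\,\mathrm{opt}$. Write $x_e=a_e-b_e$ as above.

For each arc $f$, let $U_f$ be the set of vertices from which the tail of $f$ is reachable, including the tail itself. No arc enters $U_f$, and $f$ leaves it. Adding $b_f$ to every arc leaving $U_f$ therefore preserves balance. Do this for all $f$. The buffer on $e$ becomes $a_e$ plus a sum of some of the $b_f$, and so belongs to $M$. By subadditivity, the total cost is at most
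$$\sum_ec(a_e)+m\sum_fc(b_f)\le C_1C_2\,m\cdot\mathrm{opt}.\qquad\square$$

## 8. Concluding remarks

For integer costs that are positive off the identity, we have classified the min-sum balancing problem on rooted networks over all monoids. Unless P = NP, every polynomial case splits into independent integer problems with convex costs. A very small change can destroy tractability. With $c(x)=x$, the problem over $\mathbb N$ is strongly polynomial, while over $\mathbb N\setminus\{1\}$ its approximation threshold is $m^{1-o(1)}$.

Several questions remain. We have not determined which groups, or which reduced noncommutative monoids not generated by irreducible elements, admit a constant ratio. For $(\mathbb N,\max)$ we exclude constant ratios but do not determine the threshold. Our networks need not be planar, whereas the NP-hardness result in [5] holds for planar networks. Finally, the min-max objective of [5] calls for a classification of its own, since Lemma 3.3 relies on adding the costs of gadgets.
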